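# Sharp Degrees of Freedom for Projection Inference in Set-Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the Wald ellipsoid used for projection inference in a set-identified Structural Vector Autoregression can be when nothing is assumed about the smoothness of the bounds of the identified set. Consider $K$ restrictions, $H$ structural coefficients, and an unidentified rotation of dimension $m$. We give an explicit squared radius of order $m\log(e+K/m)+\log H$ that guarantees robust Bayesian credibility, whatever the lag length. With three or more variables, this order is sharp if one shock is identified or $K\ge m$. The sharp order for frequentist coverage is $K+\log H$. As a consequence, a simultaneous band calibrated on posterior draws can have coverage that is exponentially small in $K$. In a six-variable monetary SVAR with twelve lags, both guarantees survive a reduction of the radius from 21.6 to 9.4.

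## 1. Introduction

Sign and zero restrictions in a Structural Vector Autoregression (SVAR) usually identify a set of impulse responses rather than a point. Gafarov, Meier and Montiel Olea (2025) [henceforth, GMM] propose to report the range of each response as the reduced-form parameters vary over a Wald ellipsoid. Their region has frequentist coverage and robust Bayesian credibility of at least $1-\alpha$ in large samples, even if the bounds of the identified set are discontinuous.

This generality is obtained with a squared radius of $\chi^2_{d,1-\alpha}$, where $d=n^2p+n(n+1)/2$ in a model with $n$ variables and $p$ lags. GMM also shrink the radius by simulation until robust credibility is exactly $1-\alpha$. In their application the nominal level of the ellipsoid falls from 68 percent to $1.85\cdot10^{-4}$ percent. Is such a collapse special to a well-behaved example, or is the calibrated radius always small relative to $\sqrt d$ when there are many lags?

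Our main result shows that it is always small. We bound it in terms of the dimension of the unidentified rotation and the *logarithms* of the numbers of restrictions and coefficients. We then construct SVARs that attain the bound up to constants. The frequentist answer is different, because it is linear in the number of restrictions.

Section 2 summarizes the results and relates them to earlier work. Section 3 introduces the model and treats frequentist coverage. Section 4 establishes the robust Bayesian radius. Section 5 shows that it is sharp and draws the consequences for calibration. Section 6 gives numerical values and Section 7 concludes. The longer proofs are in the appendices.

## 2. Overview and Related Literature

### 2.1. Overview

Suppose that $K$ inequality restrictions and $H$ coefficients of interest involve $s$ shocks. The relevant columns of the rotation matrix have $m=ns-s(s+1)/2$ free parameters, so $m=n-1$ for one shock. For fixed $\alpha$, the squared radii compare as follows.

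| | Order of the squared radius |
|---|---|
| Baseline projection in GMM | $n^2p$ |
| Necessary and sufficient for frequentist coverage | $K+\log H$ |
| Necessary and sufficient for robust credibility | $m\log(e+K/m)+\log H$ |

Necessity refers to the worst case over models with $np\ge\max\{K,H\}$. In the last row we prove it for $n\ge3$, when $s=1$ or $K\ge m$.

**Scope.** We impose no constraint qualification, no uniqueness of optimizers, and no rank condition on the restrictions. If only responses up to horizon $p$ are involved, the region is exactly that of GMM with a different radius. Otherwise we add a tolerance, such as $(\log T)/T$, that is of smaller order than the sampling error. Section 4 shows that it cannot be omitted in general.

**Why the two answers differ.** A frequentist can fix the rotation that attains a bound at the true parameter. Sampling error may then violate a positive fraction of the $K$ restrictions, and the ellipsoid must be large enough to repair all of them at once. A robust Bayesian cannot fix the rotation, since it moves with the posterior draw. However, each rotation contributes a convex set of unfavorable draws that lies outside the ellipsoid, and such a set has small probability in any dimension. The difficulty is the union over a continuum of rotations. We control it with a new Gaussian inequality, Proposition 4.1.

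### 2.2. Related Literature

a) Robust credibility is due to Giacomini and Kitagawa (2021), and the calibration in GMM builds on Kaido, Molinari and Stoye (2019). When the bounds are differentiable with nonzero derivatives, projection reduces to the delta method of Gafarov, Meier and Montiel Olea (2018). A squared radius of order $\log H$ then suffices, as for the bands in Montiel Olea and Plagborg-Møller (2019). Without such regularity, we know of no data-independent radius for robust credibility that improves on the order $d$.

b) Granziera, Moon and Schorfheide (2018) test the restrictions at each fixed rotation, with critical values governed by the number of restrictions. Our frequentist results adapt that idea, and the classical theory of one-sided tests (Perlman, 1969), to the Wald ellipsoid. They serve as a benchmark. The main contribution is in Sections 4 and 5.

c) Kitagawa, Montiel Olea, Payne and Velez (2020) show that credible sets for nondifferentiable functions need not be confidence sets. Kline (2011) and Kaplan and Zhuo (2021) document related disagreements in tests of several inequalities. We measure the disagreement for projection and show that simultaneous calibration does not remove it.

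d) Enumerating active constraints is a standard device. Gafarov, Meier and Montiel Olea (2018) use it to compute bounds, and Abdalla, Vershynin and Zou (2026) use it for linear programs with independent random entries. Taylor, Loftus and Tibshirani (2016) apply the Kac–Rice formula to optimality conditions. We use both ideas. The additional step is a polynomial extrapolation of the Kac–Rice integrand, which allows arbitrary means and correlations.

## 3. Model, Assumptions, and Frequentist Results

### 3.1. Model

Consider the SVAR
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+B\varepsilon_t$$
with $n\ge2$ variables. Let $\Sigma=BB'$ and $\mu=(\operatorname{vec}(A)',\operatorname{vech}(\Sigma)')'\in\mathbb R^d$. Write $C_k(A)$ for the moving-average coefficients, $\Sigma^{1/2}$ for the lower Cholesky factor, and $\Theta_k(\mu)=C_k(A)\Sigma^{1/2}$. The horizon-$k$ responses to the first $s$ shocks are $\Theta_k(\mu)Q$, where
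$$Q\in V\equiv\{Q\in\mathbb R^{n\times s}:Q'Q=\mathbb I_s\}.$$
The set $V$ is a compact manifold of dimension $m=ns-s(s+1)/2\ge ns/4$.

A rotation is *admissible* at $\mu$ if $g_k(\mu,Q)\ge0$ for $k=1,\dots,K$. An equality counts as two inequalities. The coefficients of interest are $\lambda_h(\mu,Q)$, $h=1,\dots,H$. Their identified set $\mathcal I(\mu)\subseteq\mathbb R^H$ collects their values at admissible rotations.

**Assumption 3.1.** *Each $g_k$ and $\lambda_h$ is a polynomial of degree at most two in $Q$. Its coefficients are twice continuously differentiable functions of $\mu$ on an open set $\mathcal M$ where $\Sigma$ is positive definite.*

Sign, zero, long-run, shape and ranking restrictions are affine in $Q$. So are elasticity bounds whose denominators have a known sign. Variance decompositions are quadratic in $Q$.

Let $\theta(\mu)\in\mathbb R^d$ collect the free entries of $\Theta_0,\dots,\Theta_p$. This map is a diffeomorphism onto an open set, because $C_1,\dots,C_p$ determine $A$ recursively. We call a model *short* if the coefficients in Assumption 3.1 are affine in $\theta(\mu)$. This is the case when all restrictions and coefficients of interest are affine in the responses up to horizon $p$.

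**The projection region.** Given estimators $\widehat\mu_T$ and $\widehat\Omega_T$, define
$$E_T(r)=\{\mu\in\mathcal M:T(\widehat\mu_T-\mu)'\widehat\Omega_T^{-1}(\widehat\mu_T-\mu)\le r^2\}.$$
Set $\epsilon_T=0$ in short models. In other models, take any sequence with $T\epsilon_T\to\infty$. Let
$$CS_{T,h}(r)=\big[\inf\lambda_h(\mu,Q)-\epsilon_T,\ \sup\lambda_h(\mu,Q)+\epsilon_T\big],\tag{3.1}$$
where both extrema are over $\mu\in E_T(r)$ and $Q\in V$ with $g_k(\mu,Q)\ge-\epsilon_T$ for all $k$. The interval is empty if there is no such pair. The region $CS_T(r)$ is the product of the $H$ intervals.

### 3.2. Sampling assumption

We allow the data generating process $P_T$, with reduced form $\mu_T$, to change with the sample size, as uniform coverage requires. The dimensions $n,p,K,H$ are arbitrary but fixed as $T\to\infty$.

**Assumption 3.2.** *Under $P_T$, we have $\mu_T\to\mu_0\in\mathcal M$, $\sqrt T(\widehat\mu_T-\mu_T)\overset{d}{\to}\mathcal N(0,\Omega)$ and $\widehat\Omega_T\overset{p}{\to}\Omega$, where $\Omega$ is positive definite.*

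### 3.3. The frequentist radius

**Theorem 3.1 (Frequentist Coverage).** *Let $r_F^2=\chi^2_{K+1,\,1-\alpha/(2H)}$. Under Assumptions 3.1 and 3.2,*
$$\liminf_{T\to\infty}P_T\big(\mathcal I(\mu_T)\subseteq CS_T(r_F)\big)\ge1-\alpha.$$

*Proof.* We may assume that $\mathcal I(\mu_T)$ is nonempty. Fix one of its $2H$ coordinate bounds and a rotation $Q_T$ that attains it. Let $J_T$ be the Jacobian in $\mu$ of $(g_1,\dots,g_K,\lambda_h)$ at $(\mu_T,Q_T)$. Let $U_T$ be the orthogonal projector onto the row space of $J_T\Omega^{1/2}$. It is nonrandom and has rank at most $K+1$. Define
$$\widetilde\mu_T=\widehat\mu_T-\Omega^{1/2}U_T\Omega^{-1/2}(\widehat\mu_T-\mu_T).$$
Then $J_T(\widetilde\mu_T-\mu_T)=0$, so the values of the $K+1$ functions at $(\widetilde\mu_T,Q_T)$ and $(\mu_T,Q_T)$ differ by $O_p(1/T)$. When $T\epsilon_T\to\infty$, the bound is therefore covered if $\widetilde\mu_T\in E_T(r_F)$, except on an event of vanishing probability.

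The Wald statistic at $\widetilde\mu_T$ is $|U_T\Omega^{-1/2}\sqrt T(\widehat\mu_T-\mu_T)|^2+o_p(1)$. Along any subsequence on which $U_T$ converges, it exceeds $r_F^2$ with limiting probability at most $\alpha/(2H)$. Summing over the $2H$ bounds gives the result.

In a short model, make the same construction in the coordinates $\theta$, using the asymptotic variance of $\theta(\widehat\mu_T)$. The $O_p(1/T)$ difference is then zero, and the delta method gives the corresponding expansion of the Wald statistic. ∎

Chernoff's bound gives $r_F^2\le2(K+1)\log2+4\log(2H/\alpha)$. This order cannot be improved.

**Theorem 3.2 (Frequentist Lower Bounds).** *Let $np\ge\max\{K,H\}$. Each of the following holds for all $r$ in some short one-shock model, along a sequence of Gaussian VARs that satisfies Assumption 3.2.*

*a) There are $K$ sign restrictions, and a point in the identified set of an impact response is covered with asymptotic probability at most $e^{3r^2/2}(3/4)^K$.*

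*b) There are $H$ impulse responses of interest, and a point in their identified set is covered with asymptotic probability at most $\Phi(r)^H$.*

*Proof.* See Appendix B. ∎

Since $1-\Phi(r)\ge ce^{-r^2}$ for a universal $c>0$, a radius that is valid in all such models satisfies $r^2\ge\max\{K/6,\log H\}-C(\alpha)$.

## 4. A Radius for Robust Bayesian Credibility

**Bayesian set-up.** Let $\Pi_T$ be the posterior of $\mu$, and set $\mathcal I(\mu)=\emptyset$ outside $\mathcal M$. The robust credibility of projection is
$$RC_T(r)=\Pi_T\big(\mathcal I(\mu)\subseteq CS_T(r)\big).$$
When the identified set is nonempty almost surely, this is the smallest posterior probability of the region over all priors for $Q$ given $\mu$. See Giacomini and Kitagawa (2021) and Theorem 5.1 of GMM.

**Assumption 4.1.** *The total variation distance between $\Pi_T$ and $\mathcal N(\widehat\mu_T,\widehat\Omega_T/T)$ tends to zero in $P_T$-probability.*

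This is the Bernstein–von Mises property for the reduced form. It holds trivially for the Gaussian approximation that GMM use in their application.

**The radius.** Let $N=2$ if $s=1$ and all functions are affine in $Q$, and let $N=4^{ns}$ otherwise. Put
$$\nu=2m+1,\qquad S=\sum_{i=0}^m\binom{K+1}{i},\qquad b_\nu(r)=\frac12\Big(\frac{4er^2}{\nu}\Big)^{\nu/2}e^{-r^2/2}.$$
On $r\ge\sqrt\nu$, the function $b_\nu$ decreases strictly from $2^{\nu-1}$ to zero. Define $r_B>\sqrt\nu$ by
$$2HNS\,b_\nu(r_B)=\alpha.\tag{4.1}$$
The inequalities $4ex\le8e^{x/2}$ and $S\le\{e(K+1+m)/m\}^m$ give, for a universal $C$,
$$r_B^2\le4\log\frac{HNS}{\alpha}+2\nu\log8\le C\Big[m\log\Big(e+\frac Km\Big)+\log\frac H\alpha\Big].\tag{4.2}$$

**Theorem 4.1 (Robust Credibility at Any Lag Length).** *Under Assumptions 3.1, 3.2 and 4.1, for every $r>\sqrt\nu$,*
$$RC_T(r)\ge1-2HNS\,b_\nu(r)-o_p(1).$$
*In particular, $RC_T(r_B)\ge1-\alpha-o_p(1)$.*

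The theorem rests on the following nonasymptotic inequality, in which $d$ does not appear.

**Proposition 4.1.** *Let $f_1,\dots,f_{K+1}$ be functions of $(z,Q)\in\mathbb R^d\times V$ that are polynomials of degree at most two in $Q$, with coefficients affine in $z$. Define $N$ as above and let*
$$F=\{z:\text{ some }Q\in V\text{ satisfies }f_k(z,Q)\ge0\text{ for all }k\}.$$
*If $r\ge\sqrt\nu$ and $F$ contains no point with $|z|\le r$, then $Z\sim\mathcal N(0,\mathbb I_d)$ satisfies*
$$\mathbb P(Z\in F)\le NS\,b_\nu(r).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.1.* Fix $\sqrt\nu<r'<r<R$.

*Step 1: linear coordinates.* Let $u=\sqrt T\,\widehat\Omega_T^{-1/2}(\mu-\widehat\mu_T)$. If the model is not short, set $z=u$ and let $\widehat g_k(z,Q)$ and $\widehat\lambda_h(z,Q)$ be the first-order expansions in $\mu$ around $\widehat\mu_T$. Their errors are $O_p(1/T)$ uniformly over $|z|\le R$ and $Q\in V$.

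If the model is short, set
$$z=\sqrt T\,\widehat\Omega_T^{-1/2}[D\theta(\widehat\mu_T)]^{-1}\{\theta(\mu)-\theta(\widehat\mu_T)\}.$$
The original functions are then affine in $z$, and we call them $\widehat g_k$ and $\widehat\lambda_h$. The map $u\mapsto z$ and its inverse converge in probability to the identity, together with their first derivatives, uniformly on bounded sets.

In both cases the posterior of $z$ converges in total variation to $\mathcal N(0,\mathbb I_d)$, in probability. With probability tending to one, the ball $|z|\le r'$ lies in $E_T(r)$ and all approximation errors on $|z|\le R$ are at most $\epsilon_T/2$. We work on this event.

*Step 2: the linear model.* Call $(z,Q)$ feasible if $\widehat g_k(z,Q)+\epsilon_T/2\ge0$ for all $k$. Let $\widehat U_h\in[-\infty,\infty)$ be the supremum of $\widehat\lambda_h$ over feasible pairs with $|z|\le r'$.

For any $c>\widehat U_h$, Proposition 4.1 applies to the $K$ feasibility conditions together with $\widehat\lambda_h-c\ge0$. Letting $c\downarrow\widehat U_h$ shows that
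$$\{z:\ \widehat\lambda_h(z,Q)>\widehat U_h\text{ for some }Q\text{ with }(z,Q)\text{ feasible}\}$$
has standard Gaussian measure at most $NS\,b_\nu(r')$. Define the analogous sets for the lower endpoints, and let $F_T$ be the union of all $2H$ sets.

*Step 3: return to the SVAR.* Every feasible pair with $|z|\le r'$ satisfies the constraints in (3.1). Hence the upper endpoint of $CS_{T,h}(r)$ is at least $\widehat U_h+\epsilon_T/2$.

Now take $\mu$ with $|z|\le R$ and $z\notin F_T$, and any $Q$ admissible at $\mu$. The pair $(z,Q)$ is feasible, so $\lambda_h(\mu,Q)\le\widehat U_h+\epsilon_T/2$. The lower endpoints are handled in the same way, and thus $\mathcal I(\mu)\subseteq CS_T(r)$. It follows that
$$RC_T(r)\ge1-2HNS\,b_\nu(r')-\mathbb P(|Z|>R)-o_p(1).$$
Let $R\to\infty$ and $r'\uparrow r$. ∎

**Empty identified sets.** Researchers often discard the draws whose identified set is empty. If the retained draws have posterior probability at least $\pi>0$, the guarantee holds for the truncated posterior once $\alpha$ is replaced by $\alpha\pi$ in (4.1).

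**The role of the tolerance.** Let $a=\operatorname{vec}(A)\in\mathbb R^D$ with $D=n^2p$ large. Impose the single restriction $\sum_{i\ge2}a_i^2\ge a_1^2/2$, and let the data be standard Gaussian white noise. With positive limiting probability, $\sqrt T\widehat a$ is close to $\sqrt D\,e_1$. This point is at distance $\sqrt{D/3}$ from the restricted set, yet almost all posterior draws around it satisfy the restriction. Without a tolerance, the region with $r^2\le D/4$ is then empty and has credibility near zero. Outside short models, therefore, omitting the tolerance can force a squared radius of order $d$.

## 5. The Size of the Calibrated Radius

The calibrated radius of GMM is
$$r_T^*=\inf\{r\ge0:RC_T(r)\ge1-\alpha\}.$$
Theorem 4.1 implies that, for every $r>r_B$,
$$P_T(r_T^*\le r)\to1.\tag{5.1}$$
The next result shows that calibration can select a radius of this order, including the factor $\log(e+K/m)$.

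**Theorem 5.1 (Sharpness).** *For each $\alpha\in(0,1)$ there are constants $c,C>0$ with the following property. Let $n\ge3$ and $np\ge\max\{K,H\}$, and suppose that $s=1$ or $K\ge m$. Then there is a short model with at most $s$ shocks, $K$ restrictions and $H$ impulse responses of interest, and a sequence of Gaussian VARs satisfying Assumption 3.2, such that under Assumption 4.1*
$$\liminf_{T\to\infty}P_T\Big((r_T^*)^2\ge c\Big[m\log\Big(e+\frac Km\Big)+\log H\Big]-C\Big)\ge0.9.$$

*Proof.* See Appendix B. ∎

The one-shock models in the proof use only sign restrictions. With several shocks they also use zero and ranking restrictions on impact. In all of them, the identified set is nonempty with posterior probability tending to one.

The gap between the two radii limits the frequentist interpretation of calibration.

**Corollary 5.1 (Coverage of Calibrated Projection).** *In the model of Theorem 3.2(a), calibrate projection jointly for any $H$ responses at horizons $0,\dots,p$ that include the impact response considered there. Under Assumption 4.1, a point of the identified set is covered by $CS_T(r_T^*)$ with asymptotic probability at most*
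$$e^{3r_B^2/2}(3/4)^K\le8^{3\nu}(2HS/\alpha)^6(3/4)^K.$$

*Proof.* By (5.1), $CS_T(r_T^*)\subseteq CS_T(r)$ with probability tending to one for each $r>r_B$. Apply Theorem 3.2(a), let $r\downarrow r_B$, and use (4.2) with $N=2$. ∎

For example, fix $n$, take $K=np$, and calibrate a band for all $H=n(p+1)$ responses. The factor multiplying $(3/4)^K$ is polynomial in $K$. Coverage is thus exponentially small in $K$, at any fixed credibility level.

## 6. Implementation

The region is computed from the same mathematical programs as baseline projection, with the new radius and, where needed, the tolerance. No posterior draws are required. A researcher who wants both guarantees can use the smaller of $\max\{r_F,r_B\}$ and the baseline radius.

Table 1 evaluates the formulas at the dimensions of the monetary SVAR in Uhlig (2005): $n=6$, $p=12$ and $s=1$, so that $d=453$. Four variables are restricted for 6, 12 or 24 months, which are the horizons compared by Read (2022). The value $H=366$ corresponds to six responses at horizons $0,\dots,60$.

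**Table 1.** Radii for $1-\alpha=0.68$. The new radii are rounded up.

| $K$ | $H$ | Baseline | $r_F$ | $r_B$ |
|---|---|---|---|---|
| 24 | 1 | 21.6 | 5.7 | 8.6 |
| 24 | 366 | 21.6 | 7.5 | 9.4 |
| 48 | 366 | 21.6 | 9.5 | 9.8 |
| 96 | 366 | 21.6 | 12.3 | 10.2 |

At regular points, the margin that projection adds to the estimated bounds is proportional to the radius, to first order. In the second row it falls by more than half.

The constants in (4.1) are not optimal, and small VARs need not benefit. In the bivariate application of GMM, $r_B$ exceeds the baseline radius. A researcher who wants only robust credibility, and can afford the simulation, still gains from calibrating.

## 7. Conclusion

The guarantees of projection do not require an ellipsoid whose size reflects every reduced-form parameter. Frequentist coverage calls for a squared radius of order $K+\log H$, and robust credibility for one of order $m\log(e+K/m)+\log H$. The second result shows that calibration must shrink the ellipsoid in VARs with many lags, however irregular the bounds. The difference between the two shows that it can shrink it too far for a frequentist.

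We have not determined the best constants. We have also not shown that the Bayesian order is sharp when $n=2$, or when several shocks are subject to fewer than $m$ restrictions.

## Appendix A. Proof of Proposition 4.1

We first bound a linear form in a Gaussian vector whose direction is selected by solving $D$ equations. The direction may depend on the solution in any measurable way.

**Lemma A.1.** *Let $Z\sim\mathcal N(0,\mathbb I_\ell)$, let $D<\ell$, and let $\mathcal X$ be a Borel subset of an open set in $\mathbb R^D$. On that open set, let*
$$\Psi(x,z)=a(x)+G(x)z\in\mathbb R^D,$$
*where $a$ and $G$ are smooth and $G(x)$ has rank $D$. Suppose that, for almost every $z$, $\Psi(\cdot,z)$ has at most $N$ zeros in $\mathcal X$. Let $v:\mathcal X\to\mathbb R^\ell$ be Borel with $|v|\le1$. Then, for every integer $\nu\ge D+1$ and every $r\ge\sqrt\nu$,*
$$\mathbb P\big(\Psi(x,Z)=0\text{ and }v(x)'Z\ge r\text{ for some }x\in\mathcal X\big)\le N\,b_\nu(r).$$

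*Proof.* We use the Kac–Rice identity (see Azaïs and Wschebor, 2009, Chapter 6) in the following form. For Borel $h\ge0$,
$$\int\sum_{x\in\mathcal X:\,\Psi(x,z)=0}h(x,z)\,dz=\int_{\mathcal X}\int_{\{z:\,\Psi(x,z)=0\}}h(x,z)\,\frac{|\det\partial_x\Psi(x,z)|}{\sqrt{\det G(x)G(x)'}}\,dz\,dx.\tag{A.1}$$
The inner integral on the right uses Lebesgue measure on an affine subspace. The identity follows from the area and coarea formulas for the two projections of the manifold $\{\Psi=0\}$.

*Step 1: coordinates.* Let $z_x$ be the solution of $\Psi(x,z)=0$ with the smallest norm, so that $z_x\perp\ker G(x)$. Choose measurably a unit vector $u_x\in\ker G(x)$ such that the projection of $v(x)$ onto $\ker G(x)$ is a multiple of $u_x$. Every solution can be written uniquely as
$$z=\zeta+y,\qquad\zeta=z_x+\sigma u_x,\qquad\sigma\in\mathbb R,\qquad y\in\ker G(x)\cap u_x^\perp.$$
Both $\zeta$ and $v(x)$ are orthogonal to $y$. In particular, $v(x)'z\ge r$ implies $|\zeta|\ge r$. On triples $(x,\sigma,y)$, define the measure
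$$d\omega=(2\pi)^{-\ell/2}\{\det G(x)G(x)'\}^{-1/2}e^{-|y|^2/2}\,dy\,d\sigma\,dx.$$

*Step 2: rescaled systems.* Let $\Psi_t(x,z)=t\,a(x)+G(x)z$. For each triple define
$$P(t)=t\det\big[(\partial_x\Psi_t)(x,t\zeta+y)\big],$$
where the derivative holds the second argument fixed. Each matrix entry is affine in $t$, so $P$ is a polynomial of degree at most $D+1\le\nu$.

For $t\ne0$ we have $\Psi_t(x,z)=t\,\Psi(x,z/t)$, so $\Psi_t(\cdot,Z)$ has at most $N$ zeros in $\mathcal X$ almost surely. Given $x$, the solutions of $\Psi_t(x,z)=0$ are $z=t\zeta+y$, with volume element $|t|\,d\sigma\,dy$. Applying (A.1) to $\Psi_t$, with $h$ the Gaussian density, gives
$$\int|P(t)|\,e^{-t^2|\zeta|^2/2}\,d\omega\le N.\tag{A.2}$$
This also holds at $t=0$, since $P(0)=0$. By (A.1) again, the probability in the lemma is at most
$$\int_{\{|\zeta|\ge r\}}|P(1)|\,e^{-|\zeta|^2/2}\,d\omega.\tag{A.3}$$

*Step 3: extrapolation.* Put $\tau=\sqrt\nu/r\le1$ and $t_i=\tau\cos(i\pi/\nu)$ for $i=0,\dots,\nu$. Lagrange interpolation gives $P(1)=\sum_ic_iP(t_i)$, where the weights depend only on the nodes and satisfy $(-1)^ic_i\ge0$. Apply the same formula to $\mathcal T_\nu(t/\tau)$, where $\mathcal T_\nu$ is the Chebyshev polynomial. Since its value at $t_i$ is $(-1)^i$,
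$$\sum_i|c_i|=\mathcal T_\nu(1/\tau)\le2^{\nu-1}\tau^{-\nu}.$$
On $\{|\zeta|\ge r\}$ we have $e^{-|\zeta|^2/2}\le e^{-(1-\tau^2)r^2/2}e^{-t_i^2|\zeta|^2/2}$ for every $i$. Using (A.2) at each node, we bound (A.3) by
$$N\,2^{\nu-1}\tau^{-\nu}e^{-(1-\tau^2)r^2/2}=N\,b_\nu(r).\qquad∎$$

*Proof of Proposition 4.1.*

*Step 1: perturbation.* By compactness, there is $\delta>0$ such that $\min_kf_k(z,Q)\le-3\delta$ for all $|z|\le r$ and $Q\in V$. For $0<\kappa\le\delta/r$, define
$$\widetilde f_k(z,\xi,Q)=f_k(z,Q)+\delta+\kappa\xi_k.$$
Let $\widetilde F$ be the set of $(z,\xi)$ at which this system is feasible. It contains no point of norm at most $r$. If $\xi$ is standard normal and independent of $Z$, then
$$\mathbb P\big((Z,\xi)\in\widetilde F\big)\ge\mathbb P(Z\in F)\,\Phi(\delta/\kappa)^{K+1}.$$
Since $\kappa$ can be taken arbitrarily small, it suffices to prove the bound for $\widetilde F$.

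For fixed $Q$, the points $(z,\xi)$ that satisfy all the inequalities form a nonempty polyhedron that misses the ball of radius $r$. Its point of smallest norm is continuous in $Q$, because raising $\xi$ makes all the inequalities strict. Let $v(Q)$ be the unit vector in the direction of that point. By convexity,
$$\widetilde f_k(z,\xi,Q)\ge0\text{ for all }k\quad\Longrightarrow\quad v(Q)'(z,\xi)\ge r.\tag{A.4}$$

*Step 2: selecting a rotation.* Let $W$ be an independent $n\times s$ matrix of standard normals. On $\widetilde F$, choose a feasible $Q$ that maximizes $\langle W,Q\rangle=\operatorname{tr}(W'Q)$.

By the theorems of Sard and Fubini, almost surely zero is a regular value of $Q\mapsto(\widetilde f_k)_{k\in I}$ on $V$ for every index set $I$. Hence the set $I$ of active constraints at the maximizer has at most $m$ elements, and Lagrange multipliers $w\in\mathbb R^I$ exist. The pair $x=(Q,w)$ is a zero of
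$$\Psi_I(x;z,\xi,W)=\Big((\widetilde f_k)_{k\in I},\ \ \partial_Q\Big[\langle W,Q\rangle+\sum_{k\in I}w_k\widetilde f_k\Big]\Big).$$
Here $\partial_Q$ is the derivative along $V$ in local coordinates. To be precise, cover $V$ by finitely many charts with disjoint parameter domains in $\mathbb R^m$, and keep a Borel set of parameters that represents each $Q$ exactly once.

The system has $D=m+|I|\le2m$ equations and as many unknowns. For fixed $x$ it is affine in $(z,\xi,W)$, a vector of dimension larger than $D$. Its linear part has rank $D$, because $\xi$ enters only the first block, $W$ enters only the second, and each does so surjectively.

*Step 3: counting zeros.* Suppose first that $s=1$ and the functions are affine in $Q$. Almost surely, $\{Q\in V:\widetilde f_k=0,\ k\in I\}$ is either empty or a round sphere of dimension $m-|I|$ on which $\langle W,Q\rangle$ is not constant. There are at most two critical points, each with unique multipliers. So $\Psi_I$ has at most two zeros.

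In the general case, apply Sard's theorem to the projection of $\{\Psi_I=0\}$ onto $(z,\xi,W)$. It shows that almost surely all zeros are nonsingular. Each zero gives a distinct solution $(Q,w,\Lambda)$, with $\Lambda$ symmetric, of the square polynomial system
$$\widetilde f_k=0\ \ (k\in I),\qquad Q'Q=\mathbb I_s,\qquad W+\sum_{k\in I}w_k\nabla_Q\widetilde f_k=Q\Lambda.$$
This solution is also nonsingular. Indeed, for both systems nonsingularity means that the constraints have independent differentials and that the Hessian of the Lagrangian is nondegenerate on their common tangent space. There are at most $m+s(s+1)/2+ns=2ns$ equations, each of degree at most two. Bézout's theorem bounds the number of nonsingular solutions by $4^{ns}$.

*Step 4: conclusion.* By (A.4) and Step 2, almost surely on $\widetilde F$ one of the $S$ systems $\Psi_I$ has a zero with $v(Q)'(Z,\xi)\ge r$. Lemma A.1, applied to the Gaussian vector $(Z,\xi,W)$ with $\nu=2m+1$, bounds the probability of each of these events by $N\,b_\nu(r)$. ∎

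## Appendix B. Proofs of Theorems 3.2 and 5.1

### B.1. A common set-up

Let $\phi_1(\mu),\dots,\phi_{np}(\mu)\in\mathbb R^n$ be the rows of $\Theta_1,\dots,\Theta_p$, written as columns. For a column $q$ of $Q$, each $\phi_l'q$ is an impulse response. Every design below is a Gaussian VAR with $\Sigma=\mathbb I_n$ in which the true $\phi_l$ tend to zero. Unspecified rows equal zero.

These VARs converge to white noise. They are stable for large $T$, and least squares satisfies Assumption 3.2 by the martingale central limit theorem. At white noise, the block of $\Omega$ for $\operatorname{vec}(A)$ is the identity, and the differential of $\Theta_k$ is that of $A_k$ for $1\le k\le p$.

Define $x_l(\mu)=\sqrt T\{\phi_l(\mu)-\phi_l(\mu_T)\}$ and stack these vectors in $x(\mu)$. Let $X_T=x(\widehat\mu_T)$, and let $\mu^*$ be a posterior draw. The delta method gives $X_T\overset{d}{\to}X$ and
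$$\sup_{\mu\in E_T(r)}|x(\mu)-X_T|\le r+o_p(1).\tag{B.1}$$
Under Assumption 4.1 and the joint law of the data and the draw, it also gives
$$\big(X_T,\,x(\mu^*)\big)\overset{d}{\to}(X,\,X+Z).\tag{B.2}$$
Here $X$ and $Z$ are independent standard normal vectors. Finally, $\Theta_0=\mathbb I_n+O_p(T^{-1/2})$ at $\mu^*$ and uniformly on $E_T(r)$.

We will use one observation repeatedly. By Markov's inequality and the monotonicity of $RC_T$,
$$\limsup_T\mathbb E\,RC_T(r)\le\frac{1-\alpha}{10}\quad\Longrightarrow\quad\liminf_TP_T(r_T^*\ge r)\ge0.9.\tag{B.3}$$

### B.2. Many binding restrictions

Take one shock and impose $\phi_k'q\ge0$ for $k=1,\dots,K$, with true values $\phi_k=T^{-1/4}(e_1-e_2)$. The restrictions become
$$q_1-q_2+T^{-1/4}x_k'q\ge0.$$
The coefficient of interest is $e_2'\Theta_0q$. At the truth, $q^\circ=(e_1+e_2)/\sqrt2$ is admissible and gives the value $1/\sqrt2$.

If that value is covered, then some $\mu\in E_T(r)$ has an admissible $q$ with $q_2\ge1/\sqrt2-O_p(T^{-1/2})$. Since $|q|=1$, this implies $q_1-q_2\le O_p(T^{-1/2})$. The restrictions also give $q_1\ge q_2-O_p(T^{-1/4})$. Hence $q=q^\circ+o_p(1)$, and $x_k(\mu)'q^\circ\ge-o_p(1)$ for every $k$.

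By (B.1) and Markov's inequality, the asymptotic coverage is at most
$$\mathbb P\Big(\sum_{k=1}^K\min\{X_k'q^\circ,0\}^2\le r^2\Big)\le e^{3r^2/2}\Big(\mathbb E\,e^{-\frac32\min\{X_1'q^\circ,0\}^2}\Big)^K=e^{3r^2/2}\Big(\frac34\Big)^K.$$
This proves Theorem 3.2(a). ∎

### B.3. Many coefficients

Take one shock and no restrictions. Let $\lambda_h=\phi_h'q$, with true values $\phi_h=T^{-1/4}e_1$, for $h=1,\dots,H$. The upper bounds are
$$|\phi_h|=T^{-1/4}+T^{-1/2}\{e_1'x_h+o(1)\},$$
uniformly over bounded $x$. By (B.1), covering the point generated by $q=e_1$ requires $e_1'X_{T,h}+r\ge-o_p(1)$ for all $h$. This has asymptotic probability at most $\Phi(r)^H$, which proves Theorem 3.2(b). ∎

In the same way, (B.1) and (B.2) give
$$\limsup_T\mathbb E\,RC_T(r)\le\Phi(r)^H\le\exp(-cHe^{-r^2}).$$
So (B.3) applies whenever $r^2\le\log H-C(\alpha)$.

### B.4. A concentration argument

**Lemma B.1.** *Let $\xi_1,\dots,\xi_t$ be disjoint blocks of coordinates of $x$, all of the same size. Let $f$ be positively homogeneous of degree one and 1-Lipschitz, with mean $w>0$ under the standard normal law. Suppose that, uniformly over $\mu=\mu_T+O(T^{-1/2})$, an upper bound of the identified set, or minus a lower bound, equals*
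$$a_T+c_T\big\{\min_{j\le t}f(\xi_j)+o(1)\big\}$$
*for constants $a_T$ and $c_T>0$. Then, for $r=\sqrt t\,w/5$,*
$$\limsup_T\mathbb E\,RC_T(r)\le2t\,e^{-w^2/400}.$$

*Proof.* Write $X_{(j)}$ and $Z_{(j)}$ for the blocks of $X$ and $Z$. A displacement of norm at most $r$ moves some block by at most $r/\sqrt t=w/5$. So on the ball of radius $r$ around $X$,
$$\min_jf(\xi_j)\le\max_jf(X_{(j)})+w/5.$$
By homogeneity, $f(X_{(j)}+Z_{(j)})$ has the law of $\sqrt2f(X_{(j)})$. Gaussian concentration shows that, with probability at least $1-2te^{-w^2/400}$,
$$f(X_{(j)})\le1.1\,w\quad\text{and}\quad f(X_{(j)}+Z_{(j)})\ge(\sqrt2-0.1)\,w\qquad\text{for all }j.$$
Since $\sqrt2-0.1>1.3$, on this event the value at $X+Z$ strictly exceeds the maximum over the ball. The claim follows from (B.1) and (B.2). ∎

As a first application, take one shock, no restrictions, and the coefficient $\phi_1'q$ with true $\phi_1=0$. Its upper bound is $T^{-1/2}|x_1|$, so the lemma applies with $t=1$ and $w\ge\sqrt{n/2}$. Therefore
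$$\text{(B.3) applies with }r^2=n/50,\text{ provided }n\ge n_0(\alpha).\tag{B.4}$$

### B.5. Many competing rotations

Let $n\ge3$, $1\le t\le n/2$ and $M\ge4$, and put $J=\lfloor(n-t)/2\rfloor$. Then $J\ge n/6$ and $J\ge t/3$. We construct a model with $t$ shocks in which each column of $Q$ ranges, approximately, over a product of $J$ regular $M$-gons.

If $n-t$ is odd, restrict the impact responses of the first variable to zero. This sets the first row of $Q$ to zero, and we omit that variable from the notation. We can thus write
$$Q=\begin{pmatrix}R\\ \eta y\end{pmatrix},\qquad\eta=T^{-1/10},$$
where $R$ is $t\times t$. Let $q_j$ be column $j$ of $Q$. Column $j$ of $y$, denoted $y_j$, consists of $J$ blocks $y_{jb}\in\mathbb R^2$.

Let $a_1,\dots,a_M$ be equally spaced unit vectors in the plane, indexed cyclically. Let $a_{bk}$ be the vector with $a_k$ in block $b$ and zeros elsewhere. With $B_{ij}=e_i'\Theta_0q_j$, impose:

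1. $B_{ij}=0$ for $i<j\le t$.
2. $B_{11}\ge B_{jj}$ for $2\le j\le t$.
3. $\phi_{jbk}'q_j\ge0$ for $j\le t$, $b\le J$ and $k\le M$. Here the $\phi_{jbk}$ are distinct rows with true values $\eta^4e_j-\eta^3a_{bk}$.

Including the possible restrictions on the first variable, there are at most $t(JM+t+2)\le tnM$ inequalities. The coefficient of interest is $B_{11}$. All remainders below are uniform over $\mu=\mu_T+O(T^{-1/2})$.

*Step 1: the admissible rotations.* Since $\Theta_0$ is lower triangular, restriction 1 says that $R$ is lower triangular. Since $T^{-1/2}=\eta^5$, restriction 3 reads
$$a_k'y_{jb}\le R_{jj}+\eta\,x_{jbk}'q_j.\tag{B.5}$$
Maximizing over $k$ shows that $y=O(1)$, and summing over $k$ shows that $R_{jj}\ge-O(\eta)$.

Now $R'R=\mathbb I_t-\eta^2y'y$, so $R'=R^{-1}+O(\eta^2)$. The matrix $R'$ is upper triangular and $R^{-1}$ is lower triangular, so the off-diagonal entries of $R$ are $O(\eta^2)$. It follows that
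$$q_j=e_j+O(\eta),\qquad B_{jj}=R_{jj}+O(\eta^5)=1-\tfrac12\eta^2|y_j|^2+O(\eta^4).\tag{B.6}$$
With $\xi_{jbk}=e_j'x_{jbk}$, inequality (B.5) becomes
$$a_k'y_{jb}\le1+\eta\,\xi_{jbk}+O(\eta^2).$$

*Step 2: the polygons.* Fix a constant $c_0$. For small $\eta$, the polygon
$$\{u\in\mathbb R^2:a_k'u\le1+\eta\,\xi_{jbk}+c_0\eta^2\text{ for all }k\}\tag{B.7}$$
contains the origin and has one vertex for each pair of adjacent sides. Let $\rho=1/\cos(\pi/M)$. The vertex between sides $k$ and $k+1$ has component
$$\rho\{1+\eta(\xi_{jbk}+\xi_{jb,k+1})/2\}+O(\eta^2)$$
along the bisector of $a_k$ and $a_{k+1}$, and component $O(\eta)$ across it. The largest squared norm in the polygon is therefore
$$\rho^2\big\{1+\eta\max_k(\xi_{jbk}+\xi_{jb,k+1})\big\}+O(\eta^2).$$
Define
$$f(\xi_j)=\frac1{\sqrt{2J}}\sum_{b=1}^J\max_k(\xi_{jbk}+\xi_{jb,k+1}),\qquad L_j=1-\tfrac12\eta^2\rho^2J-\eta^3\rho^2\sqrt{J/2}\;f(\xi_j).$$
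By (B.6), every admissible rotation has $B_{jj}\ge L_j-O(\eta^4)$. Restriction 2 then gives $B_{11}\ge\max_jL_j-O(\eta^4)$.

*Step 3: attainment.* Take $c_0$ sufficiently negative, and any $y$ whose blocks lie in the polygons (B.7). Let $R$ be the lower triangular solution of $R'R=\mathbb I_t-\eta^2y'y$ with positive diagonal. It is continuous in $y$, and the resulting $Q$ satisfies (B.6) and restrictions 1 and 3.

Choose the farthest vertex in every block, so that $B_{jj}=L_j+O(\eta^4)$ for all $j$. If restriction 2 fails, shrink $y_1$ toward zero until it first holds. This happens because $y_1=0$ gives $B_{11}=1+O(\eta^4)$, and at that first point $B_{11}=\max_{j\ge2}B_{jj}$. By (B.6), the shrinking changes $B_{jj}$ by only $O(\eta^4)$ for $j\ge2$.

Hence the identified set is nonempty, and the lower bound of $B_{11}$ equals
$$\max_jL_j+O(\eta^4)=1-\tfrac12\eta^2\rho^2J-\eta^3\rho^2\sqrt{J/2}\,\big\{\min_jf(\xi_j)+O(\eta)\big\}.$$

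*Step 4: the radius.* The function $f$ is a maximum of linear forms of unit norm, so Lemma B.1 applies. Each block contains $\lfloor M/2\rfloor\ge2$ disjoint adjacent pairs. The standard lower bound on the expected maximum of independent normals gives $w^2\ge c_1J\log M$ for a universal $c_1>0$.

Since $t\le3J$, there is an integer $M_0=M_0(\alpha)\ge4$ such that $2te^{-w^2/400}\le(1-\alpha)/10$ for all $M\ge M_0$ and all $J\ge1$. Using $J\ge n/6$, we conclude that
$$\text{(B.3) applies with }r^2=\frac{c_1}{150}\,tn\log M,\text{ provided }M\ge M_0.\tag{B.8}$$

### B.6. Completing the proof of Theorem 5.1

Let $\psi(x)=x\log(e+K/x)$. This function is increasing, and $\psi(ax)\ge a\psi(x)$ for $0<a\le1$.

Suppose first that $K<nM_0$. Since $s=1$ or $K\ge m$, we have $m\le nM_0$, and so $\psi(m)\le2nM_0$. Then (B.4) yields a squared radius of at least $c\,\psi(m)-C$, where $C$ absorbs the cases $n<n_0(\alpha)$.

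Suppose next that $K\ge nM_0$. Then $K\ge m$ also when $s=1$. Choose
$$t=\min\{s,\ \lfloor n/2\rfloor,\ \lfloor K/(nM_0)\rfloor\},\qquad M=\lfloor K/(tn)\rfloor\ge M_0.$$
The design of Section B.5 uses at most $K$ restrictions and at most $K\le np$ rows. Moreover,
$$tn\ge\min\Big\{sn,\ \frac{n^2}{3},\ \frac{K}{2M_0}\Big\}\ge\frac{m}{2M_0},\qquad\log M\ge\frac12\log\Big(e+\frac K{tn}\Big).$$
So $tn\log M\ge\psi(m)/(4M_0)$, and (B.8) yields a squared radius of at least $c\,\psi(m)$.

Finally, Section B.3 yields a squared radius of at least $\log H-C(\alpha)$. Choosing the design with the larger bound, and using that a maximum is at least half the sum, proves the theorem. ∎
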